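# Instance-Optimal Data Access for Private Top-$k$ Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study differentially private top-$k$ aggregation: each of $m$ items has a score in each of $t$ lists, a monotone function combines the scores, and the lists are read by sorted and random accesses. Without privacy, the threshold algorithm is instance optimal. With privacy, tight bounds were known only for the worst case of a single list.

We give one private algorithm whose expected access cost on *every* database is within a factor $O(t^2)$ of that of every accurate $\varepsilon$-private algorithm, even one designed for that database up to the names of its items. Its privacy parameter is $O(\min\{k,\log\log m\})\cdot\varepsilon$, and its error is larger by $O(k\log m/\varepsilon)$. We prove that the factor $\min\{k,\log\log m\}$ is necessary for all $k\le\sqrt m$, already with two lists. For fixed $k$, the critical factor lies between $k$ and $k+1$. For $k=1$ it is exactly $2$.

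## 1 Introduction

We consider finding, under differential privacy (DP), $k$ items with nearly the highest scores when the data sits in existing systems. Each system holds one list of scores. It can return the next entry in decreasing order (*sorted access*) or the score of a named item (*random access*).

The non-private problem has an unusually strong solution. Fagin, Lotem and Naor (2003) proved that, for every monotone aggregation function, the threshold algorithm is *instance optimal*. On each database, its cost is within $O(t^2)$ of that of any correct algorithm that does not guess unseen items.

Wu, Ohrimenko and Wirth (2023) brought this access model to private selection. For one list, they showed that the worst-case cost is $\Theta(\sqrt{mk})$. With two lists the worst case is linear even without privacy, so a useful guarantee has to depend on the database. This leads to the following question.

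> Is there one private algorithm whose access cost is optimal on every database?

**Example 1.1.** Let the aggregate be the minimum of two scores, and let $Y$ be large. One item has scores $(Y+g,Y)$ with $g\ge1$. Half of the others have $(Y,0)$, and half have $(0,Y)$. The threshold algorithm makes $O(1)$ accesses. Adding a list of independent noise values, as Wu et al. do for one list, raises the cost to $\Theta(m)$ for every $g$. Our lower and upper bounds for this database are both of order $1+me^{-\varepsilon g/2}$. So the cost of privacy depends on a gap that the aggregate scores do not show.

**Our Contributions.** We compare against all accurate $\varepsilon$-DP algorithms, charging each its average cost over renamings of the items. We prove two upper bounds.

- One $O(\varepsilon\min\{k,\log\log m\})$-DP algorithm is within $O(t^2)$ of all of them, on every database (Theorem 4.1). The ratio does not depend on $m$, $k$, $\varepsilon$ or the aggregation function.
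- For every $c>k+1$, one $c\varepsilon$-DP algorithm has a ratio independent of $m$. This holds even against $(\varepsilon,\delta)$-DP algorithms with $\delta\le\varepsilon/m^2$ (Theorems 4.2 and 5.2).

We also prove two lower bounds.

- An explicit quantity $\Phi(x)$ bounds from below the cost of every accurate private algorithm on every database $x$ (Theorem 5.2).
- The increase in $\varepsilon$ is unavoidable (Theorem 5.5). A bounded ratio requires a factor $\Omega(\min\{k,\log\log m\})$. For fixed $k$, any factor below $\max\{2,k\}$ forces a ratio of $m^{\Omega(1)}$.

**Organization.** Sections 2 and 3 give the model and the tools. The algorithms are in Section 4 and the lower bounds in Section 5. Section 6 covers earlier work, and Section 7 lists open questions. Longer proofs are in the appendices.

## 2 Model Description

A *database* $x$ gives each item $i\in[m]$ a vector $x_i\in\mathbb N^t$. List $j$ holds the scores $x_{ij}$ in nonincreasing order. The order of ties is arbitrary and is part of the database.

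The aggregation function $f:\mathbb R^t\to\mathbb R$ is monotone and $1$-Lipschitz in $\ell_\infty$. Examples are the minimum, the maximum, the median and weighted averages. Write $f_i=f(x_i)$, and let $F$ be the $k$-th largest $f_i$. Throughout, $m\ge16$, $1\le k\le m$ and $0<\varepsilon\le1$. Hidden constants are absolute unless stated otherwise.

**Privacy Guarantee.** As in Wu et al. (2023), $x$ and $x'$ are *neighbors* if corresponding scores differ by at most $1$. An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if
$$\Pr[\mathcal A(x)\in E]\le e^\varepsilon\Pr[\mathcal A(x')\in E]+\delta$$
for all neighbors and all sets $E$ of outputs. It is $\varepsilon$-DP if $\delta=0$. Only the output is released.

**Utility Guarantee.** A $k$-set $S$ is *$(\alpha,k)$-accurate* if $f_i\ge F-\alpha$ for all $i\in S$.

**Data Access.** Each sorted or random access returns one entry of one list and costs $1$. Algorithms return only items that they have accessed, which adds at most $k$ to the cost. Our algorithms store what they read, so they never cost more than $2tm$.

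**Benchmark.** Fix $\alpha\ge0$. The *mean cost* of an algorithm on $x$ is its expected cost when the items of $x$ are renamed by a uniformly random permutation.

**Definition 2.1.** An algorithm is *admissible* if it is $(\varepsilon,\delta)$-DP and, on every database, is $(\alpha,k)$-accurate except with probability $2^{-k}/5$. Let $\mathrm{OPT}_{\varepsilon,\delta}(x)$ be the infimum of the mean cost on $x$ over admissible algorithms. Write $\mathrm{OPT}_\varepsilon=\mathrm{OPT}_{\varepsilon,0}$.

A competitor may therefore know every score vector of $x$, and may guess unseen items. It only lacks their names. Some such restriction is needed even without privacy (Fagin et al., 2003, Theorem 6.4). The exponential mechanism is admissible once $\alpha$ is a large enough multiple of $k\log m/\varepsilon$. Remark 5.3 treats competitors with constant failure probability.

## 3 Preliminaries

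### 3.1 Reading to a Depth

For $T\in[1,m]$, *reading to depth $T$* means making $\lceil T\rceil$ sorted accesses to each list and completing the vectors of the items found. It costs $O(t^2T)$. Let $y_j(T)$ be the last score read in list $j$, and define
$$\theta(T)=\max\{F,f(y(T))\},\qquad g_i(T)=\max_j\,(x_{ij}-y_j(T))_+,\qquad G(T)=\{i:f_i\ge\theta(T)-\alpha\}.$$

An unread item has $g_i=0$ and $f_i\le f(y)$. Hence $\theta$ and all the gaps $g_i$ are known at depth $T$. Both $y_j$ and $\theta$ are nonincreasing in $T$, and they change by at most $1$ between neighbors.

Give item $i$ the weight $w_i(T)=e^{\varepsilon g_i(T)/2}$. Let $W_b(T)$ be the total weight of $G(T)$ after its $k-b$ heaviest members are removed. With $1/0=\infty$, define
$$\Phi(x)=\min\Big\{\frac mt,\ \min_{T\in[m]}\Big(T+\sum_{b=1}^k\frac m{W_b(T)}\Big)\Big\}.$$

### 3.2 One-shot Selection

Let $E_i$ be independent variables, either all standard exponential or all uniform on $[0,1]$. In a *race* with rates $a_i>0$, item $i$ arrives at time $E_i/a_i$. The race returns the first $b$ items if they arrive by a deadline, and otherwise fails. The next fact is the usual one-shot privacy argument (see Durfee and Rogers, 2019).

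**Fact 3.1.** If each rate and the deadline change by a factor of at most $e^\eta$, the probability of returning any given set changes by a factor of at most $e^{2b\eta}$.

*Proof.* Multiplying the winners' variables by $e^{-2\eta}$ preserves the outcome after the change. This map has Jacobian $e^{-2b\eta}$ and does not decrease the density. ∎

A procedure that may fail is *$\eta$-stable* if its probability of returning each set changes by a factor of at most $e^\eta$ between neighbors.

**Fact 3.2.** Suppose that, on every database, a procedure produces each outcome with probability at most that of a target distribution, and otherwise gives up. Then the target can be sampled exactly, at an extra cost of $tm$ whenever the procedure gives up.

*Proof.* On giving up, read the whole database and sample from the normalized difference of the two laws. ∎

## 4 Instance-Optimal Algorithms

**Theorem 4.1.** For every $f$, $\alpha$ and $\beta\in(0,1)$, there is an algorithm that

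- is $O(\varepsilon\min\{k,\log\log m\})$-DP;
- is $\big(\alpha+O((k\log m+\log\frac1\beta)/\varepsilon),\,k\big)$-accurate with probability at least $1-\beta$;
- has expected cost $O(t^2\cdot\mathrm{OPT}_\varepsilon(x))$ on every database $x$.

We first obtain the factor $k$, and then the factor $\log\log m$. Both algorithms run *trials* with a budget $T$ and stop at the first success.

### 4.1 An Item-by-Item Approach

Algorithm 1 favors items that stand out in some list, provided that their aggregate is good. It has two versions.

- The *plain* version has $\nu=2$ and $z=0$.
- The *sharp* version has a parameter $\gamma\in(0,1]$ and $\nu=1+\gamma$. Each trial draws a fresh $z=(z_0,\dots,z_t)$ with density proportional to $e^{-\gamma\varepsilon\|z\|_\infty}$.

> **Algorithm 1.**
>
> *Trial$(T)$.* Read to depth $T$. With $B=(4/\varepsilon)\ln m$, put
> $$\psi_i=\min\Big\{\max_{1\le j\le t}\big((x_{ij}-y_j)_++z_j\big),\ f_i-\theta+\alpha+B+z_0\Big\}-\max_{0\le j\le t}z_j .$$
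> Run an exponential race for $k$ items, with rates $e^{\varepsilon\psi_i/2}$ and deadline $T/m$.
>
> *Schedule.* At each point $r$ of a Poisson process of rate $\nu$ on $[0,\ln m]$, in increasing order, run Trial$(e^r)$. Return the first set produced. If there is none, read everything and run an exponential race with rates $e^{\varepsilon f_i/2}$ and no deadline.

An unread item has $\psi_i\le0$, so it needs to be accessed only if $E_i\le T/m$. A trial therefore has expected cost $O(t^2T)$.

**Theorem 4.2.** Algorithm 1 is $(\alpha+O(\log(m/\beta)/\varepsilon),k)$-accurate with probability at least $1-\beta$.

1. The plain version is $(2k+2)\varepsilon$-DP and has expected cost $O(t^2\Phi(x))$.
2. The sharp version is $(k+1+2\gamma)\varepsilon$-DP and has expected cost $e^{O(t/\gamma)}\Phi(x)$.

The proof is in Appendix B.1. Its main observation is that moving to a neighbor helps a trial no more than multiplying $T$ by $e^\varepsilon$ does. All failed trials together thus cost only $\nu\varepsilon$ in privacy.

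**Application.** Take one list, $f(u)=u$ and $\alpha\ge(2/\varepsilon)\ln m$. Let $T=\lceil2\sqrt{mk}\rceil$, and assume $T\le m$, since otherwise $\Phi\le T$. If $y(T)\ge F-\alpha$, then $W_b\ge T-k$. If not, each top-$k$ item has weight at least $m$. In both cases $\Phi=O(\sqrt{mk})$, which is the worst-case bound of Wu et al.

### 4.2 A Joint Approach

To avoid paying for each item, we select the set as a whole. We draw a *ceiling* $c$ and a *floor* $v$, keep all items above the ceiling, and choose the rest from above the floor. This follows the canonical mechanism of Shekelyan and Loukides (2022). The new difficulty is that the floor may fall among unread items, and we do not know how many of those are good.

Set
$$K=128(1+\ln m),\qquad\lambda=48\ln(11K),\qquad\sigma=\lambda\varepsilon,\qquad B=2k\ln(11Km).$$
Thus $\lambda=O(\log\log m)$. At depth $T$, put $p=T/m$ and
$$s_i=\min\Big\{\frac{\sigma g_i}2,\ \frac{\sigma(f_i-\theta+\alpha)}2+B\Big\},\qquad q_i=e^{\min\{s_i,0\}/k},\qquad H(b,M)=\prod_{a=1}^b\frac{K+M/a}p.$$
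Each $s_i$ changes by at most $\sigma$ between neighbors. Every item with $s_i>0$ has been read.

For $c\ge0$, let $U(c)=\{i:s_i>c\}$ and $b(c)=k-|U(c)|$. We call $c$ a *ceiling* if $b(c)\ge0$.

The subroutine Fill$(U)$ includes each $i\notin U$ independently with probability $pq_i$. It returns $U$ together with $k-|U|$ uniformly chosen included items, and it fails if there are too few.

> **Algorithm 2: the joint trial with budget $T$.**
>
> 1. Read to depth $T$. Let $R$ contain each item independently with probability $p$. Define
> $$\mu(c)=p\sum_{i\notin U(c)}q_i,\qquad\hat\mu(c)=\sum_{i\in R\setminus U(c)}q_i,\qquad M(c)=\max\{\mu(c),\,K+2\hat\mu(c)\}.$$
> 2. For a ceiling $c$ and $0<v\le c$, let $\omega(c,v)$ be the number of $k$-sets $S$ with $U(c)\subseteq S\subseteq\{i:s_i\ge v\}$. For $v\le0$, let $\omega(c,v)=H(b(c),M(c))$.
> 3. Draw $(c,v)$ with density $e^{v-c}\omega(c,v)/Z$, where $Z$ is the normalizer.
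> 4. If $v>0$, let $S$ be uniform among the sets counted. Otherwise let $S$ be the result of Fill$(U(c))$, failing if it fails.
> 5. Return $S$ with probability $\min\{1,\exp(B+\min_{i\in S}s_i)\}$. Otherwise fail.

**Lemma 4.3.** The joint trial is $9\sigma$-stable.

As written, the trial uses $\mu(c)$, which depends on the whole database. However, this term almost never attains the maximum in $M(c)$, and the rare exceptions can be corrected exactly.

**Lemma 4.4.** The outcome of the joint trial can be sampled exactly at expected cost $O(t^2T)$.

**Lemma 4.5.** There is a constant $C$ with the following property. If $Ct\cdot\mathrm{OPT}_\varepsilon(x)\le m$ and $T\ge C\cdot\mathrm{OPT}_\varepsilon(x)$, the joint trial succeeds with probability at least $1/3$.

This is where $\log\log m$ enters. We divide the good items by rank into $O(\log\log m)$ groups. A competitor must take many items from one group, and privacy allows this only if that group has large gaps.

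**Lemma 4.6.** Suppose the trials with budgets $T\in[1,m]$ are $\eta$-stable, with $\eta\ge\varepsilon$, and have expected cost $O(t^2T)$. There is a $6\eta$-DP algorithm that runs $O(\sqrt m)$ trials in expectation and returns the first success. If all fail, it runs the $\varepsilon$-DP exponential mechanism on $k$-sets with score $\min_{i\in S}f_i$.

Its expected cost on $x$ is $O(t^2T^*)$, for any $T^*\in[1,m]$ such that every trial with $T\ge T^*$ succeeds on $x$ with probability at least $1/3$.

The four lemmas are proved in Appendix B.2.

*Proof of Theorem 4.1.* If $k\le\ln\ln m$, use Theorem 4.2(1) and Theorem 5.2. Otherwise apply Lemma 4.6 to the joint trial, which gives a $54\sigma$-DP algorithm.

The cost bound follows from Lemmas 4.4 and 4.5. If the first hypothesis of Lemma 4.5 fails, then $2tm=O(t^2\,\mathrm{OPT}_\varepsilon)$ already suffices.

By step 5, a trial returns a set with $\min_{i\in S}s_i<-B-r$ with probability at most $e^{-r}$. Every other returned set has $f_i\ge F-\alpha-2(2B+r)/\sigma$ for all its items. Take $r=O(\log(m/\beta))$ and sum over the trials. The final exponential mechanism has error $O((k\log m+\log\frac1\beta)/\varepsilon)$ by Fact A.3. ∎

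## 5 Lower Bounds

We *symmetrize* an algorithm by renaming the items at random before running it. This preserves privacy and accuracy, and makes its expected cost equal to its mean cost. Renaming the input of a symmetrized algorithm only renames its output distribution.

### 5.1 Every Database

Consider a symmetrized admissible algorithm with expected cost $q$ on $x$, and let $S$ be its output. Put $T_0=\lceil10q\rceil$ and $p_0=110T_0/m$. Call a run *cheap* if it costs at most $T_0$. In this subsection, $y$, $g_i$, $w_i$ and $G$ are taken at depth $T_0$.

**Lemma 5.1.** Suppose $tT_0\le m/4$.

(a) $\Pr[\text{cheap and }S\subseteq G]\ge1/2$.

(b) If $A$ is a set of $a\in[k]$ items and $(T_0/m)^a\ge\delta/\varepsilon$, then
$$\Pr[\text{cheap and }A\subseteq S]\le p_0^{\,a}\max_{i\in A}w_i.$$

*Proof.* Since $q\ge k$, we have $k\le T_0/10$. To *plant* $n\le m/10$ vectors, each coordinatewise at most $y$, write them over distinct uniformly random items that lie outside $A$ and outside the first $T_0$ positions of every list. Keep those positions unchanged. In part (a), take $A=\emptyset$.

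At least $m/2$ items are available for each placement, and a cheap run touches at most $T_0$ items. So a given cheap run on $x$ misses all planted items with probability at least
$$(1-2T_0/m)^n\ge\max\{2^{-n},\,e^{-3nT_0/m}\}.$$
It then proceeds identically on the new database and returns no planted item.

(a) Plant $k$ copies of $y$. An unchanged item with $f_i<f(y)-\alpha$ now makes the output inaccurate. Hence, on $x$, a cheap run returns such an item with probability at most $2^k\cdot2^{-k}/5=1/5$. An item with $f_i<F-\alpha$ is returned with probability at most $1/10$. A run fails to be cheap with probability at most $1/10$. This proves (a).

(b) For each $i\in A$, plant $\ell=\lfloor m/T_0\rfloor$ *clones* with the coordinatewise minimum $\min(x_i,y)$ as their vector. Let $E$ be the event that the output contains $A$ and no clone. Some placement $\tilde x$ satisfies
$$\Pr\nolimits_{\tilde x}[E]\ge e^{-3a}\Pr\nolimits_x[\text{cheap and }A\subseteq S].$$

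Now move each $i\in A$ and its clones to the rounded midpoint of their two vectors. Each such family then consists of $\ell+1$ items with equal scores. There are $(\ell+1)^a$ ways for an output to contain exactly one member of each family, and these events are disjoint. After a suitable renaming within the families, we therefore obtain a database $\bar x$ with
$$\Pr\nolimits_{\bar x}[E]\le(\ell+1)^{-a}\le(T_0/m)^a.$$

The renaming changes no score, so $\tilde x$ and $\bar x$ are joined by at most $1+\max_{i\in A}g_i/2$ neighbor steps. Fact A.2 gives
$$\Pr\nolimits_{\tilde x}[E]\le2e\,(T_0/m)^a\max_{i\in A}w_i.$$
Finally, $2e^{3a+1}\le110^a$. ∎

**Theorem 5.2.** If $\delta\le\varepsilon/m^2$, then $\mathrm{OPT}_{\varepsilon,\delta}(x)=\Omega(\Phi(x))$ for every $f$ and every $x$.

The proof, in Appendix C.1, sums Lemma 5.1(b) over subsets of $G$.

**Remark 5.3.** The competitor's failure probability is used only in Lemma 5.1(a). Failure probability $1/10$ suffices there if $t=1$, because then $f(y)\le F$. It also suffices if $kT_0\le m/4$, because then $(1-2T_0/m)^k\ge1/2$. In the remaining case $2tm=O(tkq)$. So against such competitors, Theorem 4.1 holds with ratio $O(1)$ for one list and $O(t^2+tk)$ in general.

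### 5.2 The Price of Instance Optimality

Let $t=2$, $f=\min$, $L=\lceil10k\ln m/\varepsilon\rceil$ and $\alpha\ge4L$. We first describe what an algorithm designed for a single database can achieve.

**Lemma 5.4.** Fix $x$ and $Y$. Let the *front* be the set of the $n$ items whose first score exceeds $Y$. Suppose each front item has $|f_i-Y|\le L$ and is at $\ell_\infty$ distance at least $L$ from every other item.

Let $C_1,\dots,C_k$ be disjoint nonempty subsets of the front, with first scores at least $Y+\Delta_a$ in $C_a$. Let $h\in[k]$ and $0<p\le1/h$. Suppose that $\Delta_a\ge L$ for $a>h$, and that
$$\prod_{a\in J}p|C_a|\ \ge\ \exp\Big(-\frac\varepsilon2\max_{a\in J}\Delta_a\Big)\qquad\text{for all nonempty }J\subseteq[h].\tag{1}$$
Then $\mathrm{OPT}_\varepsilon(x)=O(n+hpm)$.

The proof is in Appendix C.2. The competitor recognizes the sets $C_a$ by their score vectors and takes one item from each. Below, we surround these sets with decoys that no single algorithm can tell apart from them.

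**Theorem 5.5.** Let $\mathcal A$ be $c\varepsilon$-DP and $(\alpha',k)$-accurate with probability at least $0.9$, for any finite $\alpha'$. Suppose its mean cost is at most $\rho\cdot\mathrm{OPT}_\varepsilon(x)$ for every $x$. The following hold for large $m$.

(a) If $k=1$ and $c<2$, then $\rho=\Omega(m^{1-c/2})$.

(b) If $k$ and $c<k$ are fixed, then $\rho\ge m^{\Omega(1)}$, with an exponent depending on $k$ and $c$.

(c) If $k\le\sqrt m$ and $c\le\min\{k,\ln\ln m\}/12$, then $\rho\ge e^{\Omega(\sqrt{\ln m})}$.

*Proof.* Symmetrize $\mathcal A$ and fix an integer $Y>\alpha'+2L$. In every list below, items called *blockers* come first among ties.

We use one observation twice. Suppose at most $N$ items are marked, and they lie below position $m/4$ in both lists. During the first $m/4$ accesses, the names not yet seen are assigned uniformly to the items not yet seen. So each access is the first to touch a marked item with conditional probability at most $2N/m$.

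**Part (a).** Let $g$ be the least even integer with $e^{\varepsilon g}\ge m$. Let $x$ have $x_1=(Y+g,Y-L)$ and $x_2=(Y-L,Y+g)$. Divide the other items evenly into blockers $(Y,0)$ and $(0,Y)$.

Only items 1 and 2 are accurate. Exchanging the lists if necessary, assume that $\mathcal A$ returns item 2 with probability at least $0.45$. Define $x'$, at distance $g/2$ from $x$, by
$$x'_1=(Y+\tfrac{3g}2,\,Y-L),\qquad x'_2=(Y-L,\,Y+\tfrac g2),$$
with blockers $(Y-\frac g2,0)$ and $(0,Y+\frac g2)$.

Apply Lemma 5.4 with $Y-g/2$ in place of $Y$, $C_1=\{1\}$, $\Delta_1=2g$ and $p=1/m$. It gives $\mathrm{OPT}_\varepsilon(x')=O(1)$, so $\mathcal A$ has expected cost $O(\rho)$ on $x'$. There, item 2 lies behind blockers in both lists. By the observation and Markov's inequality, it is touched with probability $O(\rho/m)$. Fact A.2 yields
$$0.45\le e^{c\varepsilon g/2}\cdot O(\rho/m)=O(\rho\,m^{c/2-1}).$$

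**Parts (b) and (c): the databases.** We choose $h\le k$ and $\kappa\in(0,1]$ at the end. Put $r=\lceil3/\kappa\rceil$ and $N=\lfloor m^{1/3}\rfloor$. Let $g$ be the largest even integer for which $D=\exp\big(\frac{\varepsilon g}{2(1+\kappa)}\big)$ satisfies $D^{r^h}\le m^{1/4}$. Then
$$m^{1/(4r^h)}/e\le D\le m^{1/12},\qquad gr^h\le L.$$
Our choices will ensure that $h\le\ln\ln m$, $D\ge2$ and $D^{h-c(1+\kappa)}\ge11$.

Draw independent *levels* $\ell_1,\dots,\ell_N\in\{0,\dots,r^h\}$ with $\Pr[\ell_i=j]\propto D^{-j}$. The database $x(\ell)$ contains:

- *hard* items $x_i=(Y+g\ell_i,\,Y+iL)$ for $i\le N$;
- items $x_i=(Y+L,\,Y+iL)$ for $N<i\le N+k-h$;
- blockers, divided evenly between $(Y,0)$ and $(0,Y+mL)$.

**The benchmark is small.** For $a\le h$, let $C_a$ be the hard items of level $r^a$. For $a>h$, let the $C_a$ be the singletons of the second kind of item. By Chebyshev's inequality, with probability at least $0.9$,
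$$|C_a|\ge ND^{-r^a}/4\qquad\text{for all }a\le h.\tag{2}$$
Take $p=4/(ND)$. Under (2), we have $p|C_a|\ge D^{-r^a-1}$. Moreover,
$$\sum_{a\le b}(r^a+1)\le r^b+3r^{b-1}\le(1+\kappa)r^b.$$
Thus (1) holds with $\Delta_a=gr^a$, and
$$\mathrm{OPT}_\varepsilon(x(\ell))=O\big(N+k+hm/(ND)\big)=O\big(hm/(ND)\big).$$

**The cost of $\mathcal A$ is large.** An accurate output contains at least $h$ hard items. Whenever the output contains that many, let $A$ be the $h$ of them with the smallest indices.

Fix $j\ge1$, and consider a pair $(\ell,A)$ with $\min_{i\in A}\ell_i=j$. Lower the levels in $A$ by $j$ to obtain $\ell'$, so that $\Pr[\ell]=D^{-hj}\Pr[\ell']$. Let $x^j(\ell')$ be $x(\ell')$ with $jg/2$ added to every first score. It is at distance $jg/2$ from $x(\ell)$, and it depends only on $j$ and $\ell'$.

The map $(\ell,A)\mapsto(\ell',A)$ is injective. Therefore
$$\Pr\Big[\min_{i\in A}\ell_i=j\Big]\le D^{-hj}e^{c\varepsilon jg/2}\sum_{\ell'}\Pr[\ell']\sum_A\Pr\nolimits_{x^j(\ell')}[A]\le D^{-j(h-c(1+\kappa))}\le11^{-j}.$$

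Summing over $j\ge1$ shows that $\mathcal A$ returns a hard item of level $0$ with probability at least $0.8$. By the observation, it touches such an item within $m/(20N)$ accesses with probability at most $0.1$. So with probability at least $0.6$, condition (2) holds and the cost exceeds $m/(20N)$.

Hence some $\ell$ satisfying (2) has mean cost $\Omega(m/N)$, and $\rho=\Omega(D/h)$.

For (b), take $h=k$ and any $\kappa$ with $c(1+\kappa)<k$. For (c), take $\kappa=1$ and $h=\min\{k,\lfloor\frac12\log_3\ln m\rfloor\}$. Then $c\le h/4$ and $D\ge\exp(\frac14\sqrt{\ln m}-1)$. ∎

## 6 Related Work

*Private Access Cost.* The closest work is Wu et al. (2023), from which we take the private access model and the idea of accessing only those unread items whose noise is large. Their lower bounds also hide items among near-ties, but on a chosen family of single lists. Lemma 5.1 starts from an arbitrary database, and its last step is a packing argument in the style of Hardt and Talwar (2010).

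Lazy Gumbel sampling goes back to Mussmann et al. (2017). Haris et al. (2026) use it for a $\Theta(\sqrt m)$ selection step in private data release. Durfee and Rogers (2019) use only sorted access and may return fewer than $k$ items.

*Instance Optimality.* The notion and the threshold $f(y)$ come from Fagin et al. (2003). Competitors who know the input up to a permutation appear in Afshani et al. (2017) and Grossman et al. (2020). Work on instance optimality in privacy, such as Asi and Duchi (2020) and Dick et al. (2023), concerns error. We know of no earlier such result for access cost.

*Private Mechanisms.* The ceiling and floor in Algorithm 2 correspond to the utility classes of Shekelyan and Loukides (2022). Their mechanism reads all scores, as do the joint mechanisms of Gillenwater et al. (2022) and Wu and Zhang (2024). The noise $z$ is the $K$-norm noise of Hardt and Talwar (2010) for the cube.

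Private repetition was developed by Liu and Talwar (2019), who also prove a factor-$2$ lower bound for selection among black-box private candidates. The random thinning in Lemma 4.6 is due to Cohen et al. (2023). We combine it with a restart schedule in the spirit of Luby et al. (1993).

## 7 Conclusions and Future Directions

Instance optimality of access cost survives differential privacy, at a price of $\Theta(\min\{k,\log\log m\})$ in the privacy parameter. For selection, the critical factor is exactly $2$.

Several questions remain. For fixed $k\ge2$, we locate the critical factor only within $[k,k+1]$. The impossibility results use two lists, so one list may allow a smaller factor. The $\log\log m$ bound is proved only against pure-DP competitors. Finally, we count accesses and make no claim about running time.

## A Probability Inequalities

**Fact A.1.** Let $X$ be a sum of independent $[0,1]$-valued variables, with mean $\mu$. Then $\operatorname{Var}X\le\mu$, $\Pr[X<\mu/2]\le e^{-\mu/8}$ and $\Pr[X>a]\le e^{2\mu-a}$.

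**Fact A.2 (group privacy).** If $x$ and $x'$ are joined by $d$ neighbor steps, an $(\varepsilon,\delta)$-DP algorithm satisfies $\Pr_x[E]\le e^{d\varepsilon}(\Pr_{x'}[E]+\delta/\varepsilon)$.

**Fact A.3 (McSherry and Talwar, 2007).** Suppose $n$ candidates have scores that change by at most $1$ between neighbors. Sampling with weights $e^{\varepsilon\cdot\mathrm{score}/2}$ is $\varepsilon$-DP. The sampled score is more than $a$ below the best with probability at most $ne^{-\varepsilon a/2}$.

## B Proofs for Section 4

### B.1 Proof of Theorem 4.2

**Stability of a trial.** In the plain version, $\psi_i$ changes by at most $2$ between neighbors. By Fact 3.1, a trial is $2k\varepsilon$-stable.

In the sharp version, put $\hat y_j=y_j-z_j$ and $\hat\theta=\theta-z_0$. The density of $(\hat\theta,\hat y)$ changes by a factor of at most $e^{\gamma\varepsilon}$ between neighbors. Given these values, $\psi_i=\varphi_i-\varphi_\perp$, where
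$$\varphi_i=\min\Big\{\max_j\big(\max(x_{ij},y_j)-\hat y_j\big),\ f_i-\hat\theta+\alpha+B\Big\},\qquad\varphi_\perp=\max\Big\{\theta-\hat\theta,\ \max_j(y_j-\hat y_j)\Big\}.$$
Each of these changes by at most $1$. The trial is a race with rates $e^{\varepsilon\varphi_i/2}$ and deadline $(T/m)e^{-\varepsilon\varphi_\perp/2}$. By Fact 3.1, it is $(k+\gamma)\varepsilon$-stable.

**Privacy.** Let $P_x(r)$ be the success probability of Trial$(e^r)$. The probability of no success before $r$ is
$$\Sigma_x(r)=\exp\Big(-\nu\int_0^rP_x(u)\,du\Big).$$

For fixed $z$, each $\psi_i$ is nondecreasing in $T$ and changes by at most $2$ between neighbors. Coupling $z$ and the $E_i$ gives $P_{x'}(u)\le P_x(u+\varepsilon)$ whenever $u+\varepsilon\le\ln m$. Hence $\int_0^rP_{x'}\le\varepsilon+\int_0^rP_x$, and $\Sigma_x(r)$ changes by a factor of at most $e^{\nu\varepsilon}$.

The algorithm returns $S$ with probability
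$$\int_0^{\ln m}\nu\,\Sigma_x(r)\Pr[\text{Trial}(e^r)=S]\,dr+\Sigma_x(\ln m)\Pr[\text{the final race returns }S].$$
The final race is $k\varepsilon$-stable. Both privacy claims follow.

**Accuracy.** Call $i$ bad if $f_i<F-\alpha-B-a$. A bad item has $\psi_i\le-a$, so some bad item meets the deadline of Trial$(T)$ with probability at most $Te^{-\varepsilon a/2}$. The budgets of all scheduled trials sum to at most $2m$ in expectation.

In the final race, a bad item is returned only if it beats a top-$k$ item. This has probability at most $kme^{-\varepsilon a/2}$. Take $a=(2/\varepsilon)\ln((k+2)m/\beta)$.

**Cost.** If $\Phi=m/t$, the bound $2tm$ suffices. Otherwise let $T_1$ attain the inner minimum in $\Phi$. Let $\tau$ be the $k$-th smallest of the values $E_i/\min\{w_i(T_1),m^2\}$ over $i\in G(T_1)$.

After $k-b$ of these arrivals, the remaining total rate is at least $\min\{W_b(T_1),m^2\}$. By memorylessness,
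$$\mathbb E\tau\le\sum_{b=1}^k\frac1{W_b(T_1)}+\frac k{m^2}\le\frac\Phi m.$$

For $T\ge T_1$ and $i\in G(T_1)$, we have $\psi_i\ge\min\{g_i(T_1),B\}-2\|z\|_\infty$. So for $u\ge0$, Trial$(\Phi e^u)$ succeeds whenever $u\ge\varepsilon\|z\|_\infty+\ln(m\tau/\Phi)$. The integral of its failure probability over $u\ge0$ is therefore at most
$$\mathbb E\big[\varepsilon\|z\|_\infty+m\tau/\Phi\big]\le\mathbb E[\varepsilon\|z\|_\infty]+1=:h.$$
In the plain version, $h=1$. In the sharp version, $\|z\|_\infty$ has a Gamma distribution with shape $t+1$ and rate $\gamma\varepsilon$, so $h=1+(t+1)/\gamma$.

It follows that $\Sigma_x(\ln\Phi+u)\le e^{-\nu(u-h)}$. The expected cost is at most
$$O(t^2\Phi)\Big(1+\int_0^\infty e^ue^{-\nu(u-h)}\,du\Big)+tm\,e^{\nu h}(\Phi/m)^\nu=O\Big(\frac{t^2e^{\nu h}}{\nu-1}\,\Phi\Big).\qquad∎$$

### B.2 Proofs for Section 4.2

**Proof of Lemma 4.3.** The law of $R$ does not depend on the data, so fix $R$. Step 5 contributes a factor of at most $e^\sigma$. It suffices to show that steps 1–4 are $8\sigma$-stable. Primes denote quantities on a neighbor $x'$.

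Let $\pi(V,S)$ be the probability that Fill$(V)$ returns $S$. Fill is a uniform race with rates $q_i$ and deadline $p$, so Fact 3.1 gives
$$\pi(V,S)\le e^{2\sigma}\pi'(V,S).\tag{3}$$

Let $V\subseteq S$ and $b=k-|V|$, and let $X$ count the included items outside $S$. Then
$$\pi(V,S)=\prod_{i\in S\setminus V}pq_i\ \cdot\ \mathbb E\Big[\tbinom{X+b}b^{-1}\Big].$$
Both $\binom{X+b}b^{-1}$ and $\frac{b+1}{X+b+1}$ are nonincreasing in $X$, so their covariance is nonnegative. Their product is $\binom{X+b+1}{b+1}^{-1}$. Together with Jensen's inequality, this shows that for $i\in V$ with $q_i=1$,
$$\pi(V\setminus\{i\},S)\ge\frac{p(b+1)}{b+1+\mathbb EX}\,\pi(V,S).$$

If $S\supseteq U(c)$, then $\mathbb EX\le\mu(c)\le M(c)$. By the definition of $H$, we obtain:

> (∗) If $S\supseteq U(c)$, the product $H(k-|V|,M(c))\,\pi(V,S)$ does not decrease when an item with $q_i=1$ is removed from $V\subseteq S$. It equals $1$ at $V=S$.

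Let $\omega_S(c,v)$ be $\omega(c,v)$ times the probability that step 4 produces $S$. We claim that
$$\omega_S(c,v)\le e^{3\sigma}\omega'_S(c+\sigma,v-\sigma),\qquad\omega(c,v)\le e^\sigma\omega'(c+\sigma,v-\sigma).\tag{4}$$
Put $U'=U'(c+\sigma)$ and $b'=k-|U'|$. Since $U'\subseteq U(c)$, the value $c+\sigma$ is a ceiling for $x'$.

If $v>\sigma$, every set counted at $(c,v)$ is also counted at $(c+\sigma,v-\sigma)$ on $x'$. This gives (4).

If $v\le\sigma$, then
$$\omega_S(c,v)\le H(b',M(c))\,\pi(U',S).$$
To see this, assume that the left side is positive. For $v\le0$, apply (∗) from $V=U(c)$ down to $U'$. For $v>0$, all items of $S$ have $q_i=1$, and we apply (∗) from $V=S$ down to $U'$.

We also have $\omega(c,v)\le H(b',M(c))$. For $v>0$, this follows by summing the last display over $S$. For $v\le0$, it holds because $H$ increases with $b$.

Finally, $U'\subseteq U(c)$ and $q'_i\ge e^{-\sigma/k}q_i$ imply $M'(c+\sigma)\ge e^{-\sigma/k}M(c)$. Hence $H(b',M(c))\le e^\sigma H(b',M'(c+\sigma))$. Together with (3), this proves (4).

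Integrate (4) against $e^{v-c}$. The shift costs a factor $e^{2\sigma}$. So the unnormalized mass of $S$ changes by at most $e^{5\sigma}$, and $Z$ changes by at most $e^{3\sigma}$. Both bounds hold in each direction, by symmetry. ∎

**Proof of Lemma 4.4.** Consider the trial with $K+2\hat\mu(c)$ in place of $M(c)$. It needs only the items read to depth $T$, the items of $R$, and a sample of rate $p$ for Fill. Its expected cost is $O(t^2T)$.

Let $P_R(o)$ be its probability of outcome $o$ given $R$, where failure counts as an outcome. It agrees with Algorithm 2 unless some ceiling has $\mu(c)>K$ and $\hat\mu(c)<\mu(c)/2$.

Fix a ceiling $c$ with $\mu:=\mu(c)>K$. Let $\mathcal W$ be the event $\hat\mu(c)<\mu/2$, which has probability at most $e^{-\mu/8}$. Obtain $\tilde R$ from $R$ by resampling all items outside $U(c)$. Then $\tilde R$ has the law of $R$ and is independent of $\mathcal W$.

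With probability at least $1/2$, independently of $R$, the new value of $\hat\mu(c)$ is at most $2\mu$. When this and $\mathcal W$ both occur, $K+2\hat\mu(\cdot)$ changes by at most $4\mu$ at every ceiling. Since
$$\frac{\partial}{\partial M}\ln H(b,M)\le\frac{1+\ln m}K=\frac1{128},$$
each $\omega$ changes by a factor of at most $e^{\mu/32}$. Thus $P_R(o)\le e^{\mu/16}P_{\tilde R}(o)$, and
$$\mathbb E[P_R(o)\mathbf 1_{\mathcal W}]\le2e^{\mu/16}e^{-\mu/8}\,\mathbb E[P_R(o)]\le2m^{-8}\,\mathbb E[P_R(o)].$$

There are at most $k+1$ distinct sets $U(c)$. Summing over them shows that Algorithm 2 gives $o$ probability at least $(1-1/m)\,\mathbb E[P_R(o)]$. So we give up with probability $1/m$, otherwise run the modified trial, and apply Fact 3.2. ∎

**Proof of Lemma 4.5.** Take an admissible $\varepsilon$-DP algorithm with mean cost at most $2\,\mathrm{OPT}_\varepsilon(x)$. Define $T_0$, $p_0$ and $G$ for it as in Section 5.1. For large $C$, we have $tT_0\le m/4$ and $p\ge8e^8p_0$.

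Put $u_i=\varepsilon g_i(T_0)/2$ and $Q=\ln(11K/p)$. Since $T\ge T_0$, every $i\in G$ has $s_i\ge\min\{\lambda u_i,B\}$ and $q_i=1$.

By Fact A.1 and a union bound over $b$, the following holds with probability at least $0.99$: every ceiling with $b=b(c)\ge1$ and $\mu(c)<8b$ has $\hat\mu(c)\le Kb$. Fix such an $R$. At those ceilings, $M(c)\le3Kb$, and so
$$H(b,M(c))\le\frac{(4Kb/p)^b}{b!}\le e^{bQ}.\tag{5}$$

Call $c$ *unsafe* if, conditioned on $c$, step 4 fails with probability greater than $1/2$. If $b(c)=0$, Fill always succeeds. If $\mu(c)\ge8b(c)\ge8$, it succeeds with probability at least $1/2$ by Fact A.1. So (5) applies to every unsafe ceiling.

*Claim.* Every unsafe ceiling satisfies $c\ge2b(c)Q$.

We first derive the lemma from the claim. Let $v_0$ be the larger of $0$ and the $k$-th largest $s_i$. Every pair with $v\le v_0\le c$ has $\omega(c,v)\ge1$, so $Z\ge1$. By (5) and the claim, the probability of drawing an unsafe ceiling together with $v\le0$ is at most
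$$\int_{2Q}^\infty e^{-c/2}\,dc=2e^{-Q}<0.01.$$
So step 4 succeeds with probability at least $0.49$. Step 5 rejects only if Fill included an item with $s_i<-B$, which has probability at most $me^{-B/k}<0.01$. The overall success probability exceeds $1/3$.

*Proof of the claim.* Suppose $c$ is unsafe and $c<2bQ$, where $b=b(c)$. Let $G'=G\setminus U(c)$, so that $|G'|\le\mu(c)/p<8b/p$. Since $c<2bQ\le B$, each $i\in G'$ has $\lambda u_i\le s_i\le c$.

Let $u_{(n)}$ be the $n$-th largest $u_i$ in $G'$, and put $\bar n=\max\{n,b\}$. We show that
$$\lambda u_{(n)}\le2b\big(Q-\ln(\bar n/b)\big).\tag{6}$$
For $n<b$, this follows from $c<2bQ$. For $n\ge b$, every $v\in(0,\lambda u_{(n)}]$ has $\omega(c,v)\ge\binom nb\ge(n/b)^b$. Since $c$ is unsafe, the positive floors have less mass than the nonpositive ones. By (5),
$$(e^{\lambda u_{(n)}}-1)(n/b)^b\le e^{bQ}.$$
As $Q-\ln(n/b)\ge\ln(11K/8)\ge1$, this gives (6).

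Put $d_n=\ln(b/(p_0\bar n))$, which lies in $[8,\ln m]$. By (6) and $p\ge p_0$,
$$\lambda u_{(n)}\le2b(\ln(11K)+d_n).$$
Let $J=\lfloor\log_2\ln m\rfloor$, and note that $\lambda\ge32J$. For $3\le j\le J$, let group $j$ consist of the items whose rank $n$ satisfies $2^j\le d_n<2^{j+1}$. Set
$$a_j=\Big\lceil\frac b2\Big(2^{-j}+\frac1J\Big)\Big\rceil.$$
Group $j$ has $N_j\le be^{-2^j}/p_0$ items. Each of them satisfies
$$u_i\le\frac{2b}\lambda\big(\ln(11K)+2^{j+1}\big)\le\frac b8\Big(1+\frac{2^j}J\Big)\le a_j2^{j-2}.$$

By Lemma 5.1(b), the probability that the competitor's run is cheap and returns at least $a_j$ items of group $j$ is at most
$$\binom{N_j}{a_j}p_0^{a_j}e^{a_j2^{j-2}}\le\big(2e\,2^je^{-2^j}\big)^{a_j}e^{a_j2^{j-2}}\le e^{-2^{j-2}}.$$
Here we used $2e\,2^j\le e^{2^{j-1}}$ for $j\ge3$. These bounds sum to less than $1/2$.

However, by Lemma 5.1(a), with probability at least $1/2$ the run is cheap and returns at least $b$ items of $G'$. Since $\sum_j(a_j-1)<b$, it then returns at least $a_j$ items of some group $j$. This is a contradiction. ∎

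**Proof of Lemma 4.6.** Draw $\xi\in[0,1]$ once, with density $4\xi^3$. Run phases $h=0,\dots,\lfloor\log_2m\rfloor$. In phase $h$, for each integer $r\ge0$ with $4^r\le2^h$, run a block of $\mathrm{Poisson}(\xi2^r)$ independent trials with budget $2^h/4^r$. The expected number of trials is $O(\sqrt m)$.

*Privacy.* Number the blocks in order. Let block $n$ have Poisson mean $\xi N_n$, let each of its trials return $S$ with probability $P_n(S)$, and put $\Lambda_n=N_n\sum_SP_n(S)$. Given $\xi$, the first success occurs in block $n$ and returns $S$ with probability
$$\xi N_nP_n(S)\int_0^1\exp\Big(-\xi\sum_{n'<n}\Lambda_{n'}-\xi u\Lambda_n\Big)\,du.$$
On a neighbor, replace $\xi$ by $e^{-\eta}\xi$. The integral does not decrease. The prefactor loses at most $e^{2\eta}$, and the measure $4\xi^3d\xi$ loses $e^{4\eta}$.

In the same way, the probability of reaching the final mechanism loses at most $e^{4\eta}$. That mechanism loses at most $e^\varepsilon$. So the algorithm is $6\eta$-DP.

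*Cost.* For every $\xi$, phase $h$ has expected cost $O(t^22^h)$ if it is reached. When $2^h\ge T^*$, take the largest $r$ with $2^h/4^r\ge T^*$. The phase ends without success with probability at most
$$\mathbb E\,e^{-\xi2^r/3}=O(16^{-r})=O\big((T^*/2^h)^2\big).$$
Summing over the phases gives $O(t^2T^*)$. The final mechanism costs $tm$ and is reached with probability $O((T^*/m)^2)$. ∎

## C Proofs for Section 5

### C.1 Proof of Theorem 5.2

Use the notation of Section 5.1 for any admissible algorithm. If $tT_0/m$ exceeds a small absolute constant, then $q=\Omega(m/t)=\Omega(\Phi)$. So assume that it does not. In particular, Lemma 5.1 applies, $p_0\le1/24$ and $12p_0\le\sqrt{T_0/m}$.

It suffices to prove $\sum_b1/(p_0W_b)=O(1)$, where $W_b=W_b(T_0)$. This gives $\Phi=O(T_0)=O(q)$.

By Lemma 5.1(a), $|G|\ge k$. Let $G_b$ be $G$ without its $k-b$ heaviest members. With probability at least $1/2$, the run is cheap and returns at least $b$ items of $G_b$.

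Let $1\le a\le b$ satisfy $(T_0/m)^a\ge m^{-2}$. Summing Lemma 5.1(b) over the $a$-subsets of $G_b$, and bounding each maximum by a sum, gives
$$\frac12\binom ba\le p_0^{\,a}\,W_b\,\frac{|G_b|^{a-1}}{(a-1)!}.$$
Put $\mu=p_0(|G|-k)$, so that $p_0|G_b|=\mu+p_0b$. Using $b!/(b-a)!\ge(b/e)^a$ and $a\le2^{a-1}$, we get
$$\frac1{p_0W_b}\le\frac6b\Big(\frac{6\mu}b+6p_0\Big)^{a-1}.\tag{7}$$

Let $a^*=\lfloor2\ln m/\ln(m/T_0)\rfloor\ge2$. We split the sum into three ranges.

- If $b\le24\mu$, use $p_0W_b\ge\mu$. These terms total at most $24$.
- If $24\mu<b\le a^*$, take $a=b$ in (7). The base is at most $1/2$, so these terms total at most $12$.
- If $b>\max\{24\mu,a^*\}$, take $a=a^*$. The term is at most
$$\frac6b\Big(\frac{12\mu}b+(12p_0)^{a^*-1}\Big).$$
Since $a^*-1\ge(a^*+1)/3$, we have $(12p_0)^{a^*-1}\le m^{-1/3}$. These terms total $O(1)+O(m^{-1/3}\log m)=O(1)$. ∎

### C.2 Proof of Lemma 5.4

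**The mechanism.** Let $V_a=\{x_i:i\in C_a\}$. These are fixed sets of vectors, built into the algorithm. On an input $x'$, run the exponential mechanism on two kinds of candidates:

- tuples $(i_1,\dots,i_k)$ of distinct items, with score $-\max_a\operatorname{dist}_\infty(x'_{i_a},V_a)$;
- $k$-sets $S$, with score $\min_{i\in S}f(x'_i)-Y-2L$.

Return the items of the chosen candidate. This is $\varepsilon$-DP by Fact A.3.

The best score is at least $F'-Y-2L$, where $F'$ is the $k$-th largest aggregate of $x'$. Except with probability $2m^ke^{-\varepsilon L/2}\le2m^{-4k}\le2^{-k}/5$, the chosen score is at least $F'-Y-3L$. Every vector in $V_a$ has aggregate at least $Y-L$. So for either kind of candidate, all returned items then have aggregate at least $F'-4L$. The mechanism is admissible.

**The implementation.** Consider the following procedure.

1. Give up with probability $1/m$.
2. Read $n+1$ entries of the first list and complete their vectors. Give up unless the front of $x'$ has the same multiset of vectors as the front of $x$.
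3. Probe each other item independently with probability $hp$. Call an item outside the front *suspicious* if it is at distance less than $L$ from some $V_a$. Give up if a suspicious item is found.
4. Return a uniformly random tuple of front items whose $a$-th vector lies in $V_a$ for each $a$.

On any renaming of $x$, it gives up only in step 1. With the completion of Fact 3.2, its expected cost there is $O(n+hpm)$. It remains to check the hypothesis of that fact on every $x'$.

Suppose $x'$ passes step 2 and has $s$ suspicious items. Let $Z_0=\prod_a|C_a|$. The procedure returns each of the $Z_0$ tuples in step 4 with probability at most $(1-1/m)e^{-hps}/Z_0$. The mechanism gives each of them weight $1$. So it suffices to show that its total weight is at most $(1+1/m)e^{hps}Z_0$.

All aggregates in $x'$ are at most $Y+L$, so every set candidate has score at most $-L$. All candidates with score at most $-L$ together weigh at most $2m^{-4k}\le1/m$.

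In any other tuple, position $a$ holds either a front item with vector in $V_a$ or a suspicious item. A suspicious item has first score at most $Y$, so it is at distance at least $\Delta_a$ from $V_a$. Thus the set $J$ of suspicious positions lies in $[h]$.

The tuples with $J=\emptyset$ weigh $Z_0$ in total. By (1), those with a given nonempty $J$ weigh at most
$$s^{|J|}\,e^{-\varepsilon\max_{a\in J}\Delta_a/2}\prod_{a\notin J}|C_a|\le Z_0(ps)^{|J|}.$$
The total weight is therefore at most $Z_0(1+ps)^h+1/m\le(1+1/m)e^{hps}Z_0$. ∎
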